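\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Low-Noise Sampling Theorems for\\ Multi-Resolution Data Fusion\\ with a Generic Blur}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Multi-resolution data fusion shortens a microscope scan by combining a low-resolution image with a little high-resolution data. We determine how far this can go as the noise vanishes. The specimen is a bounded, stationary, ergodic random field. Its mean information dimension $d$ is the fraction of weak white noise, averaged over noise levels, that optimal patch denoisers leave behind. The low-resolution image is a single convolution sampled on a grid of spacing $L$.

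Suppose $dL^2<1$. For almost every blur of sufficiently large finite width, this image and aligned high-resolution strips of arbitrarily small density determine each cell between the strips exactly, with probability close to one. If the patch distributions have local dimensions, the error at noise level $\sigma$ is at most $\sigma^{1-o(1)}$. For such specimens, no adaptive or nonlinear scheme reaches this accuracy with fewer than $d$ bounded readings per pixel. The largest speed-up is therefore $1/d$, when $\sigma\to0$ before the field of view grows.

If in addition the periodogram is diffuse and $L$ is an integer, the strips are unnecessary: for a Baire-generic nonnegative blur, the low-resolution image almost surely determines the whole specimen. A layered specimen with $d=0$ shows that aligned data can otherwise be indispensable. The results are information-theoretic and give neither efficient algorithms nor practical constants.
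\end{abstract}

\begin{IEEEkeywords}
Data fusion, super resolution, denoising, information dimension, sampling theory
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{T}{he} time needed to scan a specimen is roughly proportional to the number of pixels measured. A scan that is coarser by a factor $L$ in each direction is about $L^2$ times faster, which is useful if the missing detail can be restored.

Multi-resolution data fusion (MDF) restores it with the help of a small amount of high-resolution (HR) data \cite{sreehari}. Reid, Drummy, Bouman, and Buzzard \cite{reid} train a denoiser on unpaired HR patches and combine it with a model of the low-resolution (LR) scan. They report good results at $8\times$ on gold nanorods, but little gain at $4\times$ on a bacterial biofilm. They also warn that a large $L$ invites invented detail. Their analysis concerns the reconstruction algorithm, and it leaves two basic questions open. How large can $L$ be for a given material? Is unpaired HR data enough?

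Compressed sensing suggests an answer to the first question. A source with $d$ degrees of freedom per pixel should need $d$ measurements per pixel \cite{wv10,jp}. The known theorems of this kind use dense random matrices or other specially designed encoders. A microscope has much less freedom, since it applies one point spread function (PSF) everywhere and samples the result on a grid. This restriction matters. We exhibit a specimen with $d=0$ that no PSF can recover from its LR image.

In this paper we show that fusion removes the obstruction. For bounded, stationary, ergodic specimens, we prove the following.
\begin{itemize}
\item \emph{Fusion works whenever $dL^2<1$.} Almost every sufficiently wide finite PSF, together with aligned HR strips of arbitrarily small density, gives exact local recovery with high probability. For \emph{regular} specimens, whose patch distributions have local dimensions, the error is nearly proportional to the noise (Theorem~\ref{thm:fusion}).
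\item \emph{Unpaired data suffices for regular specimens with a diffuse periodogram.} If $L$ is an integer and $dL^2<1$, the LR image formed by a Baire-generic PSF determines the entire specimen (Theorem~\ref{thm:unpaired}).
\item \emph{The speed-up is optimal.} For regular specimens, in the limit of vanishing noise, no scheme with bounded readings attains this stability at a speed-up above $1/d$ (Theorem~\ref{thm:speed}).
\item \emph{The main hypotheses are needed.} Theorem~\ref{thm:unpaired} can fail if the periodogram is not diffuse, if $dL^2>1$, or if the PSF is an exact block average (Theorem~\ref{thm:examples}).
\end{itemize}

The number $d$ is determined by denoising performance, so these results give a precise sense in which a material that can be denoised well can be super-resolved. They describe what the data determine. Our reconstructions use exhaustive search, and the PSF widths and stability constants may be very large. We make no claim about the iterative algorithm of \cite{reid}.

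\section{Related Work \& Problem Formulation}

Limits on super resolution with smoothness priors were studied in \cite{baker}, and prior-free fusion of several pixel sizes in \cite{fu}. Exact recovery after filtering is known for specific models, such as streams of pulses \cite{fri} and separated point sources \cite{cfg}.

For general sources, Wu and Verd\'u related compression rates and noise sensitivity to information dimension and to denoising error \cite{wv10,wv11,wv12}. Jalali and Poor \cite{jp} proved that dense Gaussian matrices recover $\psi^*$-mixing processes at rates above the mean information dimension. Gutman and \'Spiewak \cite{gs} proved the converse for those processes and matrices, assuming that local dimensions exist. Rezagah et al.\ \cite{rezagah} obtained recovery above the rate-distortion dimension, again with dense matrices. For independent samples, spatial coupling \cite{djm} and polarization \cite{yuan} reach the limit with structured encoders, which are not shift invariant.

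Filtering followed by subsampling was proposed in \cite{tropp}. The guarantees in \cite{romberg,kmr} concern sparse vectors and filters as long as the signal, and they lose logarithmic factors. To our knowledge, it was not known that one filter and a uniform grid can reach the dimension limit for general stationary sources.

Our covering arguments adapt those for generic projections in \cite{hk,alberti,bgs20,bgs23}. In those works every entry of the measurement matrix is a free parameter. A convolution has far fewer parameters than measurements, and this is the difficulty we must overcome. In one dimension, the first position where two inputs differ makes a random convolution triangular. That idea appears in the work of Shulman and Feder on convolutional codes \cite{sf}. Our strips play the part of code termination there, and of the seed in \cite{djm}.

\subsection{Microscopy Forward Model}

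The specimen is a random field $X=(X_p)_{p\in\Z^2}$ with values in $[0,1)$. \emph{Throughout, $X$ is stationary and ergodic} under the shifts of $\Z^2$. We write $Q_n=\{0,\dots,n-1\}^2$. For a rectangle $P\subset\Z^2$, the patch $X_P$ has law $\mu_P$. The unmarked norm $\|\cdot\|$ is the maximum norm, and $\log$ has base 2.

For a real factor $L>1$, let $\Lambda=\{(\lfloor Li\rfloor,\lfloor Lj\rfloor):i,j\in\Z\}$. Thus $\Lambda=L\Z^2$ when $L$ is an integer. The LR image formed by a PSF $h\in\ell^1(\Z^2)$ is
\begin{equation}
(Y_h)_o=(h*X)_o=\sum_t h_tX_{o-t},\qquad o\in\Lambda .
\end{equation}
The block-averaging model of \cite{reid} is $h=L^{-2}\mathbf 1_{Q_L}$.

\subsection{Denoising and Dimension}

Let $Z$ be standard white Gaussian noise. The optimal denoising error per pixel on $k\times k$ patches is
\[
\mmse_k(\sigma)=k^{-2}\,\E\big\|X_{Q_k}-\E[X_{Q_k}\mid X_{Q_k}+\sigma Z]\big\|_2^2 .
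\]
Define
\begin{equation}\label{eq:d}
d=\inf_k\,\liminf_{\sigma\to0}\frac1{\ln(1/\sigma)}\int_\sigma^1\frac{\mmse_k(\tau)}{\tau^2}\,\frac{\mathrm d\tau}{\tau}\ \in[0,1].
\end{equation}
By Lemma~\ref{lem:dim}, this is the mean information dimension of \cite{jp}, taken with a lower limit.

Any local denoiser bounds $d$. Suppose that denoisers with a fixed finite receptive field have mean squared error at most $\theta\sigma^2$ for all small $\sigma$. Leaving the boundary pixels of a patch unchanged gives $\mmse_k(\sigma)\le(\theta+O(1/k))\sigma^2$, so $d\le\theta$. Hence $dL^2<1$ if the low-noise denoising gain exceeds $20\log_{10}L$ dB by a fixed margin. This is about 12 dB for $4\times$ and 18 dB for $8\times$.

\subsection{Specimen Models}

For $x\in[0,1)^P$, let $I_j(x)$ be the half-open dyadic cube of side $2^{-j}$ that contains $x$. Put
\[
\iota_j(x)=-\tfrac1j\log\mu_P(I_j(x)),\qquad D(x)=\liminf_{j\to\infty}\iota_j(x).
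\]
For $x\in\R^{Q_n}$ and $\omega\in(2\pi/n)Q_n$, put
\[
\widehat x(\omega)=\sum_{p\in Q_n}(x_p-\E X_0)\,\mathrm e^{-\mathrm i\omega\cdot p}.
\]
Let $\Gamma_\beta(x)$ be $n^{-4}$ times the sum of the $\lfloor\beta n^2\rfloor$ largest values of $|\widehat x(\omega)|^2$. We call $X$
\begin{itemize}
\item \emph{regular} if $\iota_j(X_P)$ converges almost surely for every rectangle $P$;
\item \emph{smooth} if it is regular and, for every $P$, there are countably many embedded $C^1$ submanifolds of $\R^P$ such that $X_P$ almost surely lies on one of dimension at most $D(X_P)$;
\item \emph{diffuse} if $\lim_{\beta\to0}\limsup_{n\to\infty}\E\,\Gamma_\beta(X_{Q_n})=0$.
\end{itemize}
Regularity is the dyadic form of the condition used in \cite{gs}. Smoothness concerns the patch distribution, and it allows sharp edges in the image. Diffuseness says that the brightest few spots of the diffraction pattern carry little energy. It holds whenever $X$ has finite-range dependence. In that case $\E|\widehat X(\omega)|^4\le Cn^4$, and Cauchy--Schwarz gives $\E\,\Gamma_\beta\le\sqrt{C\beta}$.

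For example, scatter rods by a Poisson process with $\lambda$ rods per HR pixel. Give each rod five continuous parameters, including its position, with a joint density. Render them by a shift-invariant semialgebraic rule of bounded range. This field is diffuse, it is smooth by the constant rank theorem, and $d\le5\lambda$. The theorems below apply for $L<(5\lambda)^{-1/2}$, even if the rods overlap.

\section{Sampling Theorems for MDF}

We first treat HR data aligned with the scan, and then use that result to treat unpaired data. The proofs are in the appendix.

\subsection{Fusion with Aligned Strips}

Fix positive integers $R$ and $W$. Set $T=(R+1)W$ and $\Omega=Q_{RW}$. The \emph{cells} are the squares $\Omega+Tz$ with $z\in\Z^2$. All other pixels are measured at high resolution. They form strips of width $W$ and density at most $2/(R+1)$.

Let $h$ be supported in $Q_W$. The LR pixels in $\Lambda\cap Q_T$ depend only on $\Omega$ and on its \emph{frame} $[-W,T)^2\setminus\Omega$, which lies in the strips. After subtracting the contribution of the frame, we are left with $M_hX_\Omega$, where
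\[
M_hv=\big((h*v)_o\big)_{o\in\Lambda\cap Q_T}
\]
and $v\in\R^\Omega$ is extended by zero.

\begin{thm}\label{thm:fusion}
Suppose $dL^2<1$, and let $R\ge1$ and $\eps>0$. For every sufficiently large $W$ there is a compact set $\cM\subset[0,1)^\Omega$ with $\mu_\Omega(\cM)\ge1-\eps$ and the following properties. For Lebesgue-almost every $h\in\R^{Q_W}$ and $\mu_\Omega$-almost every $x\in\cM$:
\begin{enumerate}
\item[(a)] $M_hx'\ne M_hx$ for all $x'\in\cM\setminus\{x\}$.
\item[(b)] If $X$ is regular, then for each $\alpha\in(0,1)$ there is $C=C(x,h,\alpha)$ such that
\begin{equation}\label{eq:holder}
\|x'-x\|\le C\,\|M_h(x'-x)\|^\alpha\quad\text{for all }x'\in\cM .
\end{equation}
\item[(c)] If $X$ is smooth, then \eqref{eq:holder} also holds with $\alpha=1$.
\end{enumerate}
\end{thm}

The proof is uniform over translates of $\Lambda$, so the same $W$ and $\cM$ serve every cell. To reconstruct a cell, choose the element $x^*\in\cM$ that best fits the frame-corrected data in the maximum norm. If $X_\Omega\in\cM$ and every LR and HR reading has error at most $\sigma$, then
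\begin{equation}\label{eq:decoder}
\|M_h(x^*-X_\Omega)\|\le2(1+\|h\|_1)\sigma .
\end{equation}
So, with probability at least $1-\eps$, recovery is exact when $\sigma=0$. The error is at most $\sigma^{1-o(1)}$ in case (b) and $O(\sigma)$ in case (c).

The key step is geometric. Two candidate images differ on some subset of the cell. That set need not have a corner at the scale of the PSF. However, it always has an approximate corner in a rectangle of suitable aspect ratio, and the list of rectangles needed has a size independent of $W$. In that rectangle, almost all LR pixels form a triangular system in the PSF coefficients. These equations outnumber the degrees of freedom of the specimen there.

\subsection{Fusion with Unpaired Data}

Now let $L\ge2$ be an integer, and observe only $Y_h$. The optimal mean squared error per pixel is
\[
e(h)=L^{-2}\sum_{p\in Q_L}\E\big(X_p-\E[X_p\mid Y_h]\big)^2 .
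\]
Let $\cP=\{h:h\ge0,\ \sum_th_t=1\}$, a complete metric space under the $\ell^1$ distance.

\begin{thm}\label{thm:unpaired}
Suppose that $X$ is regular and diffuse, that $L\ge2$ is an integer, and that $dL^2<1$. For every $\eps>0$, the set $\{h\in\cP:e(h)<\eps\}$ is open and dense. Consequently, for all $h$ in a dense $G_\delta$ subset of $\cP$, the field $X$ is almost surely equal to a measurable function of $Y_h$.
\end{thm}

This covers the acquisition protocol of \cite{reid}, with a perturbed PSF. For any $\eps$, there are finitely supported PSFs arbitrarily close to the block average with $e(h)<\eps$. As the proof shows, polynomials in a sliding LR window then have error below $\eps$. By continuity they also do so under sufficiently weak noise. Their risk depends on finitely many moments of $X$. By the ergodic theorem, these moments can be estimated from one large unpaired HR image. The size of that image does not depend on the field of view to be reconstructed.

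The proof uses a PSF $h_0+\eta g$ with two scales. By Theorem~\ref{thm:fusion}, the narrow part $h_0$ determines the specimen up to the few pixels in strips and atypical cells. It also leaves redundancy in the LR image. The faint, much wider part $\eta g$ uses that redundancy to test the remaining candidates.

\section{Speed-Up and Its Limits}

\subsection{The Optimal Speed-Up}

As in \cite{reid}, speed-up is the number of reconstructed pixels divided by the number of measured pixels. We compare MDF with a very broad class of instruments. A \emph{scheme of rate $\rho$} for the field of view $Q_n$ takes at most $\rho n^2$ readings
\[
y_i=f_i(X,y_1,\dots,y_{i-1})+\sigma Z_i
\]
and returns an estimate $X^*$ of $X_{Q_n}$. The $Z_i$ are independent standard Gaussians, independent of $X$. The $f_i$ are arbitrary measurable functions with values in $[0,1]$. The scheme may depend on $n$, on $\sigma$, and on the law of $X$.

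\begin{thm}\label{thm:speed}
Suppose that $X$ is regular and $0<\rho<1$.
\begin{enumerate}
\item[(a)] If $\rho>d$, there are schemes of rate $\rho$, each consisting of one LR scan and an HR border, such that for every $\alpha\in(0,1)$,
\[
\lim_{n\to\infty}\liminf_{\sigma\to0}\PP\big(\|X^*-X_{Q_n}\|\le\sigma^\alpha\big)=1 .
\]
\item[(b)] If $\rho<d$, there are $\alpha\in(0,1)$ and $\eps>0$ such that all schemes of rate $\rho$ satisfy
\[
\lim_{n\to\infty}\limsup_{\sigma\to0}\PP(\mathcal A)=0 .
\]
Here $\mathcal A$ is the event that $|X^*_p-X_p|\le\sigma^\alpha$ for all but at most $\eps n^2$ pixels of $Q_n$.
\end{enumerate}
\end{thm}

Thus the supremum of attainable speed-ups is $1/d$, and MDF approaches it. The order of limits is part of the statement. If the field of view grows first, some sources need fewer readings, band-limited ones for example \cite{gk,rezagah}.

\subsection{Necessity of the Hypotheses}

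In the next theorem, the variables $U$ are independent with density $30u^2(1-u)^2$ on $(0,1)$.

\begin{thm}\label{thm:examples}
Let $L\ge2$ be an integer.
\begin{enumerate}
\item[(a)] The layered field $X_p=U_{p_1,\,p_2\bmod L}$ is stationary, ergodic, and smooth, with $d=0$. For every $h\in\ell^1(\Z^2)$,
\[
e(h)\ge(1-L^{-2})/40 .
\]
\item[(b)] Let $X_p=S_pU_p$, where the $S_p$ are independent Bernoulli variables of mean $\lambda\in(0,1)$, independent of $U$. This field is smooth and diffuse, with $d=\lambda$. For every $h\in\ell^1(\Z^2)$,
\[
e(h)\ge(d-L^{-2})/40 .
\]
For the exact block average, $e(h)>0$ for every $\lambda$.
\end{enumerate}
\end{thm}

Part (a) separates the two kinds of fusion. For this stack of periodic layers, no PSF and no amount of unpaired training data gives accurate recovery. Yet Theorem~\ref{thm:fusion} applies to it, with aligned strips of arbitrarily small density.

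\section{Conclusion}

For regular ergodic specimens at vanishing noise, the largest speed-up of stable imaging is the denoising gain $1/d$. One generic blur, one coarse grid, and a small fraction of aligned HR pixels approach this limit. When the periodogram is diffuse, every integer factor with $dL^2<1$ permits exact recovery from the LR image alone, for a generic blur.

Several questions remain. Theorem~\ref{thm:unpaired} gives no rate in the noise level. We also do not know whether the limit can be approached with PSFs only a few LR pixels wide, or by an efficient denoiser-based iteration.

\appendix

We first construct low-dimensional sets of typical patches and prove the corner lemma. We then prove the four theorems in order. Constants $C$ may depend on parameters already fixed, but not on the small scales $r,t,\eta,\sigma$. The notation $P\to\infty$ means that both sides of the rectangle $P$ tend to infinity.

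\begin{lemma}\label{lem:dim}
The following hold.
\begin{enumerate}
\item[(a)] $d=\inf_kk^{-2}\liminf_j\E\,\iota_j(X_{Q_k})$.
\item[(b)] If $\theta>d$, then $\PP(D(X_P)<\theta|P|)\to1$ as $P\to\infty$.
\item[(c)] If $X$ is regular, then $D(X_{Q_n})/n^2\to d$ in probability.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) This is the argument of \cite{wv11}. Let $\mathcal I(\sigma)$ be the mutual information in nats between $X_{Q_k}$ and $X_{Q_k}+\sigma Z$. The I-MMSE formula \cite{gsv} states that its derivative with respect to $\sigma^{-2}$ is $k^2\mmse_k(\sigma)/2$. Hence
\[
\mathcal I(\sigma)-\mathcal I(1)=k^2\int_\sigma^1\mmse_k(\tau)\tau^{-3}\,\mathrm d\tau .
\]
Take $\sigma=2^{-j}$. The cube $I_j(X_{Q_k})$ has entropy $j\,\E\iota_j$ bits. The noisy patch determines its index up to an integer vector with bounded second moments, and so with bounded entropy. Given the cube, each pixel has variance at most $\sigma^2$, so it conveys at most half a bit more. Therefore $\mathcal I(2^{-j})=(j\ln2)\,\E\iota_j+O(k^2)$. Since $\mathcal I$ is monotone, (a) follows.

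(b) We use Barron's comparison \cite{barron}. For any probability measure $\nu$ on $[0,1)^P$, the event $\nu(I_j(X_P))>j^2\mu_P(I_j(X_P))$ has probability at most $j^{-2}$. By Borel--Cantelli, almost surely
\begin{equation}\label{eq:barron}
D(X_P)\le\liminf_j\,-\tfrac1j\log\nu(I_j(X_P)).
\end{equation}
In particular, Lebesgue measure gives $D(X_P)\le|P|$.

By (a), we can choose $k$ so that $f_j(p)=k^{-2}\iota_j(X_{p+Q_k})$ satisfies $\theta':=\liminf_j\E f_j(0)<\theta$. For a rectangle $F$, put
\[
G(F)=\liminf_j\sum_{p\in F}f_j(p).
\]
Take $F=\{p:p+Q_k\subset P\}$. For each residue class modulo $k\Z^2$, the blocks $p+Q_k$ with $p\in F$ in that class are disjoint. They cover all but $o(|P|)$ pixels of $P$. Form the product of the laws of these blocks and of Lebesgue measure on the remaining pixels. Let $\nu$ be the average of these $k^2$ product measures. Convexity of $-\log$ and \eqref{eq:barron} give
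\begin{equation}\label{eq:DG}
D(X_P)\le G(F)+o(|P|).
\end{equation}

Let $G^*$ be the supremum of $\E G(F_0)/|F_0|$ over rectangles $F_0$. Fatou's lemma gives $G^*\le\theta'$. The $f_j$ are nonnegative, and each pixel lies in at most $|F_0|$ translates of $F_0$. Hence
\[
|F_0|\,G(F)\ge\sum_{q:\,q+F_0\subset F}G(q+F_0).
\]
By the mean ergodic theorem, the right side divided by $|F|$ tends to $\E G(F_0)$ in $L^1$. Since $F_0$ is arbitrary, $\E(G^*-G(F)/|F|)_+\to0$. Also $\E G(F)/|F|\le G^*$, so $G(F)/|F|\to G^*$ in $L^1$. With \eqref{eq:DG}, this proves (b).

(c) Counting cubes gives $\PP(\iota_j(X_P)>t)\le2^{j(|P|-t)}$, so the $\iota_j(X_P)$ are uniformly integrable. Regularity and (a) then give $\E D(X_{Q_n})\ge dn^2$. By (b) and the bound $D(X_{Q_n})\le n^2$, we have $\E(D(X_{Q_n})/n^2-d)_+\to0$. These two facts imply convergence in $L^1$.
\end{proof}

\begin{lemma}\label{lem:model}
Let $\theta>d$ and $\eps>0$. For every rectangle $P$ with sufficiently long sides, there is a compact set $E_P\subset[0,1)^P$ with $\mu_P(E_P)\ge1-\eps$ such that, with $s=\theta|P|$:
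\begin{enumerate}
\item[(a)] $E_P$ has Hausdorff dimension at most $s$.
\item[(b)] If $X$ is regular, then for each $\kappa>0$ there is $C$ with the following property. For $0<r\le t\le1$, every subset of $E_P$ of diameter at most $t$ splits into at most $Cr^{-\kappa}(t/r)^s$ sets of diameter at most $r$.
\item[(c)] If $X$ is smooth, then $E_P$ is a finite union of compact subsets of embedded $C^1$ submanifolds of dimension at most $s$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:dim}, the set $\{D<s\}$ has measure greater than $1-\eps$ for large $P$. We take $E_P$ to be a compact subset of it. In the regular case, Egorov's theorem lets us require that $\iota_j\to D$ uniformly on $E_P$. In the smooth case, we further keep only compact pieces of finitely many of the given manifolds of dimension at most $s$. Each restriction loses arbitrarily little measure, and the last one gives (c).

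A point of $E_P$ lies, for infinitely many $j$, in a cube of side $2^{-j}$ and mass at least $2^{-js}$. There are at most $2^{js}$ such cubes. Since $\sum_j2^{js}2^{-js'}<\infty$ for every $s'>s$, (a) follows.

For (b), use uniform convergence to split $E_P$ into finitely many parts. On each part, $|\iota_j-s'|\le\kappa/2$ for some fixed $s'\in[0,s]$ and all $j\ge j_0$. Let $j\ge i\ge j_0$. A cube of side $2^{-i}$ meeting the part has mass at most $2^{-i(s'-\kappa/2)}$. A cube of side $2^{-j}$ meeting it has mass at least $2^{-j(s'+\kappa/2)}$. So each cube of the first kind contains at most $2^{(j-i)s+\kappa j}$ cubes of the second kind. Take $2^{-i}$ comparable to $t$ and $2^{-j}\le r$ comparable to $r$. Levels below $j_0$ affect only $C$.
\end{proof}

\subsection*{The corner lemma}

Fix an integer $\ell\ge3$ and put $J=\ell R$. A \emph{window} is a real rectangle
\[
B=[u,u+a)\times[w,w+W),\qquad a=\ell^{-j}W,\quad0\le j<J .
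\]
Here $u\in[0,RW)$ is a multiple of $\ell^{-J}W$, and $w\in[0,RW)$ is a multiple of $W/\ell$. The number of windows does not depend on $W$. Define $P_B=B\cap\Omega$ and
\[
O_B=\Lambda\cap\big([u+\tfrac{2a}\ell,u+a)\times[w+\tfrac{2W}\ell,w+W)\big),
\]
and let $m_B=|O_B|$. Then $O_B\subset Q_T$, and the sets $P_B$ cover $\Omega$.

Call $c\in\Omega$ a \emph{pivot} for $B$ if $O_B-c\subset Q_W$. For $z\in\R^{P_B}$, extended by zero, let
\[
\Delta_{B,c}(z)=\det\big[z_{o-o'+c}\big]_{o,o'\in O_B}.
\]
This matrix maps the PSF coefficients $(h_{o'-c})_{o'\in O_B}$ to their contribution to $h*z$ on $O_B$. Let $h$ be uniform on $[-1,1]^{Q_W}$ and condition on its other coefficients. A change of variables gives
\begin{equation}\label{eq:smallball}
\PP_h\big(|h*z|\le r\text{ on }O_B\big)\le r^{m_B}/|\Delta_{B,c}(z)| .
\end{equation}

\begin{lemma}\label{lem:corner}
For every nonzero $v\in\R^\Omega$, there are a window $B$ and a pivot $c$ with $v_c\ne0$ such that $z=v_{P_B}$ satisfies
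\begin{enumerate}
\item[(a)] $h*v=h*z$ on $O_B$, for every $h\in\R^{Q_W}$;
\item[(b)] $\Delta_{B,c}(z)=v_c^{\,m_B}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $S$ be the support of $v$. Let $u$ be the largest multiple of $\ell^{-J}W$ not exceeding $\min_{p\in S}p_1$. For $0\le j\le J$, the sets
\[
S_j=\{p\in S:p_1<u+\ell^{-j}W\}
\]
are nonempty and decreasing. Let $w_j$ be the largest multiple of $W/\ell$ not exceeding $\min_{p\in S_j}p_2$. The $J+1$ numbers $w_j$ are nondecreasing and have only $J$ possible values. So $w_j=w_{j+1}=:w$ for some $j<J$. Let $B$ be the window with these $u,w,j$.

Suppose $o\in O_B$, $p\in S$, and $o-p\in Q_W$. Then $p_1\le o_1<u+a$, so $p\in S_j$. Hence $p_1\ge u$ and $w\le p_2\le o_2<w+W$. Thus $p\in B$, which proves (a).

Order $\Z^2$ by the value of $p_1/a+p_2/W$, breaking ties by $p_1$. This total order $\prec$ is translation invariant. Let $c$ be the least element of $S\cap B$. Since $w_{j+1}=w$, the set $S$ meets $[u,u+a/\ell)\times[w,w+W/\ell)$. Therefore
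\[
(c_1-u)/a+(c_2-w)/W<2/\ell .
\]
Both terms are nonnegative, so $O_B-c\subset Q_W$. If $o\prec o'$, then $o-o'+c\prec c$ and $z_{o-o'+c}=0$. The matrix is thus triangular with diagonal entries $v_c$, which proves (b).
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:fusion}}

Choose $\theta$ and $\ell$ with $d<\theta<(1-2/\ell)^2L^{-2}$. As $W\to\infty$, uniformly over windows and translates of $\Lambda$, we have $P_B\to\infty$ and
\begin{align*}
m_B&=(1+o(1))(1-2/\ell)^2L^{-2}aW,\\
|P_B|&\le(1+o(1))\,aW .
\end{align*}
So for large $W$, every window satisfies
\begin{equation}\label{eq:gap}
\theta|P_B|\le m_B-1 .
\end{equation}
Apply Lemma~\ref{lem:model} to each $P_B$, with $\eps$ divided by the number of windows. Set
\[
\cM=\{x\in\R^\Omega:x_{P_B}\in E_{P_B}\text{ for every }B\}.
\]
This set is compact and has measure at least $1-\eps$.

Each conclusion of the theorem defines a Borel set of pairs $(x,h)$. Indeed, the pairs violating (a) form a $\sigma$-compact set, and \eqref{eq:holder} is a closed condition for fixed $\alpha$ and $C$. The conclusions are also invariant under scaling of $h$. By Fubini's theorem, it suffices to fix $x\in\cM$ and prove them almost surely for $h$ uniform on $[-1,1]^{Q_W}$.

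\emph{Part (a).} We prove a slightly more general claim.

\smallskip
\noindent$(*)$ \emph{Suppose that $V_B\subset\R^{P_B}$ has Hausdorff dimension less than $m_B$ for each $B$. Then, almost surely, $M_hv\ne0$ for every nonzero $v\in\R^\Omega$ with $v_{P_B}\in V_B$ for all $B$.}
\smallskip

By Lemma~\ref{lem:corner}, a violation yields $B$, $c$, an integer $i\ge1$, and a point $z$ of
\[
V=\{z\in V_B:|\Delta_{B,c}(z)|\ge1/i\}
\]
with $h*z=0$ on $O_B$. Fix $B,c,i$. Cover $V$ by nonempty subsets of diameters $r_1,r_2,\dots$ with $\sum_kr_k^{m_B}$ arbitrarily small. Pick a point $z^k$ in the $k$th subset. If $z$ lies in that subset, then $|h*z^k|\le W^2r_k$ on $O_B$. By \eqref{eq:smallball}, the union of these events has probability at most $i\sum_k(W^2r_k)^{m_B}$. This is arbitrarily small, which proves $(*)$.

Part (a) is the case $V_B=E_{P_B}-x_{P_B}$, by Lemma~\ref{lem:model}(a) and \eqref{eq:gap}.

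\emph{Part (b).} Fix $\gamma\in(0,1)$. Let $N=|\Omega|$, so that $m_B\le W^2\le N$, and put $\gamma_q=\gamma(4N)^{-q}$. For small $t$, let $A_t$ be the event that some $v\in\cM-x$ satisfies
\[
t/2<\|v\|\le t,\qquad\|M_hv\|\le t^{1+\gamma}.
\]
We show that $\PP_h(A_t)\le Ct^{\gamma_N/2}$.

Take such a $v$. The intervals $(t^{1+\gamma_q},t^{1+\gamma_{q+1}}]$ for $0\le q\le N$ are disjoint, so one of them contains none of the $N$ numbers $|v_p|$. For that $q$, put $r=t^{1+\gamma_q}$. Obtain $v'$ from $v$ by zeroing all entries of magnitude at most $r$. For small $t$ we have $v'\ne0$, and its nonzero entries exceed $t^{1+\gamma_{q+1}}$ in magnitude.

Apply Lemma~\ref{lem:corner} to $v'$, and write $z'=v'_{P_B}$ and $m=m_B$. Then
\[
|\Delta_{B,c}(z')|\ge t^{m(1+\gamma_{q+1})}\ge t^{m+\gamma_q/4}.
\]
Also $|h*z'|=|h*v'|\le(1+W^2)r$ on $O_B$.

Use Lemma~\ref{lem:model}(b) with $\kappa=\gamma_N/8$, together with \eqref{eq:gap}. The set $\{z\in E_{P_B}-x_{P_B}:\|z\|\le t\}$ contains an $r$-net with at most $Cr^{-\kappa}(t/r)^{m-1}$ points. Fix these nets for all $q$ and $B$, independently of $h$.

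Some net point $z$ is within $r$ of $v_{P_B}$, and hence within $2r$ of $z'$. The polynomial $\Delta_{B,c}$ is homogeneous of degree $m$, so
\[
|\Delta_{B,c}(z)-\Delta_{B,c}(z')|\le Ct^{m-1}r=Ct^{m+\gamma_q}.
\]
For small $t$, this net point therefore satisfies
\[
|\Delta_{B,c}(z)|\ge\tfrac12t^{m+\gamma_q/4},\qquad|h*z|\le Cr\text{ on }O_B .
\]
By \eqref{eq:smallball}, for given $q,B,c$, such a net point exists with probability at most
\[
Cr^{-\kappa}\Big(\frac tr\Big)^{m-1}\frac{r^m}{t^{m+\gamma_q/4}}
=Cr^{-\kappa}t^{3\gamma_q/4}\le Ct^{\gamma_N/2}.
\]
The last step uses $r\ge t^2$. Summing over the finitely many $q,B,c$ gives the bound on $\PP_h(A_t)$.

Apply Borel--Cantelli along $t=2^{-i}$. Almost surely, $\|M_hv\|\ge\|v\|^{1+\gamma}$ for all sufficiently small $v\in\cM-x$. For the remaining $v$, part (a) and compactness bound $\|M_hv\|$ away from zero. This gives \eqref{eq:holder} with $\alpha=1/(1+\gamma)$, and hence with every smaller positive $\alpha$. Let $\gamma\to0$ along a sequence.

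\emph{Part (c).} Consider the compact pieces of $E_{P_B}$ from Lemma~\ref{lem:model}(c) that contain $x_{P_B}$. Let $V_B$ be the union of the tangent spaces of their manifolds at $x_{P_B}$. Almost every $h$ satisfies both (a) and the conclusion of $(*)$ for these sets.

Suppose that \eqref{eq:holder} fails with $\alpha=1$ for such an $h$. Then there are nonzero $v^i\in\cM-x$ with $\|M_hv^i\|/\|v^i\|\to0$. By (a) and compactness, $v^i\to0$. Pass to a subsequence along which $v^i/\|v^i\|$ tends to a unit vector $v$ and, for each $B$, the points $(x+v^i)_{P_B}$ stay in one compact piece. That piece contains $x_{P_B}$. The distance from $v^i_{P_B}$ to the corresponding tangent space is $o(\|v^i\|)$. So $v_{P_B}\in V_B$ for all $B$, while $M_hv=0$. This contradicts $(*)$. \hfill$\square$

\subsection*{Proof of Theorem~\ref{thm:unpaired}}

We use a category argument, as is common for embedding theorems in dynamics \cite{lind}. By martingale convergence and polynomial approximation,
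\begin{equation}\label{eq:poly}
\E\big(X_p-\E[X_p\mid Y_h]\big)^2=\inf_\varphi\E\big(X_p-\varphi(Y_h)\big)^2,
\end{equation}
where $\varphi$ ranges over polynomials in finitely many LR pixels. Each term on the right is continuous in $h\in\ell^1$. So the sets $\{e<\eps\}$ are open. Once they are shown to be dense, Baire's theorem gives $e=0$ on a dense $G_\delta$ set. Stationarity then gives $X_p=\E[X_p\mid Y_h]$ for all $p$.

The function $e$ is unchanged by nonzero scalings of $h$ and by translations of $h$ in $L\Z^2$. It therefore suffices to prove the following. Given $\eps>0$ and $h_*\in\cP$ with finite support in the nonnegative quadrant, there is $h\ge0$ with
\begin{equation}\label{eq:goal}
\|h-h_*\|_1<2\eps,\qquad e(h)\le304\,\eps .
\end{equation}

\emph{Step 1: the narrow PSF.} Choose $\theta\in(d,L^{-2})$. By diffuseness, choose $\beta\in(0,1/2)$ with $\limsup_n\E\,\Gamma_\beta(X_{Q_n})<\eps^2$. Put $\zeta=(L^{-2}-\theta)\beta^2/4$, and choose $\alpha<1$ so that
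\begin{equation}\label{eq:exponent}
\alpha\beta^2L^{-2}-\theta\beta^2-\zeta>0 .
\end{equation}
Choose $R$ and $\eps_1>0$ with $2/(R+1)+2\eps_1\le\eps\zeta/5$.

Apply Theorem~\ref{thm:fusion} with $R$ and $\eps_1$. Take $W$ to be a large multiple of $L$ such that $Q_W$ contains the support of $h_*$. Choose $h_0\in\R^{Q_W}$ for which part (b) holds, with positive entries and $\|h_0-h_*\|_1<\eps$. Let $\cG$ be the compact set of $x\in\cM$ that satisfy \eqref{eq:holder} for $h_0$ and $\alpha$ with a given constant $C_0$. Take $C_0$ so large that $\mu_\Omega(\cG)\ge1-2\eps_1$.

\emph{Step 2: typical images.} Let $n$ be a large multiple of $4T$. Put $b=\lfloor\beta n\rfloor$ and
\[
K=[-W,2n)^2\cap\Z^2,\qquad O=\Lambda\cap[W,b)^2 .
\]
Consider the cells contained in $Q_{2n}$. Their frames lie in $K$. For $x\in[0,1]^K$, call such a cell \emph{good} if the restriction of $x$ to it, translated to $\Omega$, belongs to $\cG$. Call a pixel of $K$ \emph{free} if it is not in a good cell. All frame pixels are free.

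For large $n$, the expected number of free pixels of $X_K$ is at most
\[
4n^2\big(2/(R+1)+2\eps_1\big)+Cn\le\eps\zeta n^2 .
\]
Take $E_{Q_b}$ from Lemma~\ref{lem:model}. Let $\cK$ be the set of $x\in[0,1]^K$ such that
\begin{itemize}
\item $x$ has at most $\zeta n^2$ free pixels;
\item $\Gamma_\beta(x_{Q_n})\le\eps$;
\item $x_{Q_b}\in E_{Q_b}$.
\end{itemize}
This set is compact. By Markov's inequality, $\PP(X_K\in\cK)\ge1-3\eps$ for large $n$. Since $|O|=(1+o(1))\beta^2n^2L^{-2}$, inequality \eqref{eq:exponent} lets us fix $n$ so that also
\begin{equation}\label{eq:positive}
\alpha|O|-\theta b^2-\zeta n^2-1>0 .
\end{equation}

\emph{Step 3: large differences have full rank.} Let $Q^\circ=[n/4,3n/4)^2\cap\Z^2$. Call $x,x'\in\cK$ \emph{far apart} if the mean of $(x'_p-x_p)^2$ over $Q^\circ$ is at least $300\eps$. We claim that then, with $v=x'-x$, the matrix
\begin{equation}\label{eq:wide}
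[v_{o+u}]_{o\in O,\ u\in Q_n}
\end{equation}
has full row rank.

Suppose not. Then some nonzero $q\in\R^{Q_b}$ satisfies $\sum_oq_ov_{o+u}=0$ for all $u\in Q_n$. As in the annihilating filter method \cite{fri}, this forces a Hankel matrix to have low rank. Put $k=n/2$ and $H=[v_{p+p'}]_{p,p'\in Q_k}$. Every column of $H$ is orthogonal to the translates of $q$ by the $(k-b+1)^2$ elements of $Q_{k-b+1}$. Translates of a nonzero finitely supported array are linearly independent. Hence
\[
\operatorname{rank}H\le k^2-(k-b+1)^2\le2bk\le\beta n^2 .
\]

The matrix $H$ is a submatrix of $[v_{(p+p')\bmod n}]_{p,p'\in Q_n}$. The latter is a column permutation of a two-dimensional circulant matrix. Its singular values are $|\widehat{x'}(\omega)-\widehat x(\omega)|$, with transforms taken over $Q_n$. Passing to a submatrix does not increase the ordered singular values. The rank bound therefore gives
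\[
\|H\|_F^2\le2n^4\big(\Gamma_\beta(x_{Q_n})+\Gamma_\beta(x'_{Q_n})\big)\le4\eps n^4 .
\]
On the other hand, each of the $k^2$ pixels of $Q^\circ$ occurs in at least $k^2/4$ entries of $H$. So $\|H\|_F^2\ge300\eps n^4/64>4\eps n^4$. This contradiction proves the claim.

The pairs that are far apart form a compact set. On it, the largest absolute $|O|\times|O|$ minor of \eqref{eq:wide} is bounded away from zero. Let $g$ be a random array supported on $-Q_n$, with independent entries uniform on $[0,1]$. The change of variables used for \eqref{eq:smallball} gives
\begin{equation}\label{eq:smallball2}
\PP_g\big(|g*v+f|\le r\text{ on }O\big)\le Cr^{|O|},
\end{equation}
uniformly over these pairs and over fixed $f\in\R^O$.

\emph{Step 4: excluding distant candidates.} Let $h=h_0+\eta g$ and $\tau=\eta^\alpha$, with $\eta>0$ small. Fix $x\in\cK$. Let $\mathcal N$ be the set of $x'\in\cK$ that are far from $x$ and satisfy
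\begin{equation}\label{eq:coarse}
|h_0*(x'-x)|\le2\eta n^2\quad\text{on }\Lambda\cap Q_{2n}.
\end{equation}
This set does not depend on $g$. Say that $g$ \emph{fails at $x$} if $h*(x'-x)=0$ on $O$ for some $x'\in\mathcal N$.

Partition $\mathcal N$ according to the set of good cells and the values of the free pixels, rounded down to multiples of $\eta$. There are at most $C\eta^{-\zeta n^2}$ classes. Let $x',x''$ be in the same class. They differ by at most $\eta$ on free pixels, and in particular on all frames. Use \eqref{eq:coarse} and subtract the frame contribution. On each good cell, $M_{h_0}$ applied to the difference then has norm at most $C\eta$. All cells have the same operator $M_{h_0}$, because $L$ divides $T$. The definition of $\cG$ now gives $\|x'-x''\|\le C\tau$.

Next split each class so that its members differ by at most $\eta\tau$ on $Q_b$. Lemma~\ref{lem:model}(b) with $\kappa=1/2$ does this with at most $C\eta^{-\theta b^2-1}$ subclasses, since $\eta\tau\ge\eta^2$. Fix a representative $x''$ of each nonempty subclass.

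Suppose that a member $x'$ of a subclass satisfies $h*(x'-x)=0$ on $O$. On $O$, convolution with $h_0$ uses only pixels of $Q_b$, and convolution with $g$ uses only pixels of $K$. So $v=x''-x$ satisfies
\[
|h*v|\le|h_0*(x''-x')|+\eta\,|g*(x''-x')|\le C\eta\tau
\]
on $O$. That is, $|g*v+\eta^{-1}h_0*v|\le C\tau$ on $O$. By \eqref{eq:smallball2} and a union bound over representatives,
\[
\PP_g(g\text{ fails at }x)\le C\eta^{\alpha|O|-\theta b^2-\zeta n^2-1}.
\]
By \eqref{eq:positive}, this tends to zero with $\eta$, uniformly in $x\in\cK$.

The failing pairs $(x,g)$ form a compact set. By Fubini's theorem, we can fix $\eta<\eps/n^2$ and $g$ such that
\[
\PP(X_K\in\cK\text{ and }g\text{ fails at }X_K)\le\eps .
\]
Then $h\ge0$ and $\|h-h_*\|_1<2\eps$.

\emph{Step 5: reconstruction.} Given $Y_h$, select the lexicographically least $x'\in\cK$ such that
\[
|h_0*x'-Y_h|\le\eta n^2\text{ on }\Lambda\cap Q_{2n},\qquad h*x'=Y_h\text{ on }O .
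\]
Return zero if there is none. The conditions are closed and $\cK$ is compact, so this selection is measurable.

If $X_K\in\cK$, then $X_K$ satisfies both conditions, because $0\le g*X\le n^2$. The selected $x'$ then satisfies \eqref{eq:coarse} with $x=X_K$, and $h*(x'-X_K)=0$ on $O$. So $x'$ is not far from $X_K$ unless $g$ fails at $X_K$.

The expected mean squared error on $Q^\circ$ is therefore at most $300\eps+4\eps$. The side of $Q^\circ$ is a multiple of $L$, so the optimal error on $Q^\circ$ equals $e(h)$. This proves \eqref{eq:goal}. \hfill$\square$

\subsection*{Proof of Theorem~\ref{thm:speed}}

(a) Choose $L$ and $R$ with $d<L^{-2}$ and $L^{-2}+4/(R+2)<\rho$. Let $W=\lfloor n/(R+2)\rfloor$, and place one cell with its frame inside $Q_n$. Read every pixel outside the cell at high resolution, and read the LR pixels that enter $M_h$. This takes at most $(L^{-2}+4/(R+2)+o(1))n^2$ readings.

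Theorem~\ref{thm:fusion} holds for every $\eps$ and all large $W$, so we may let $\eps\to0$ slowly with $n$. Choose a PSF satisfying its conclusions, with positive entries and scaled to sum to one. All noiseless readings then lie in $[0,1]$. By \eqref{eq:holder} and \eqref{eq:decoder}, with probability at least $1-\eps$ the error is $O((\sigma\|Z\|)^{\alpha'})$ for every $\alpha'<1$. Take $\alpha'>\alpha$ and let $\sigma\to0$.

(b) Choose $\theta<d$, $\alpha<1$, and $\eps>0$ with $\alpha(\theta-\eps)>\rho$. Fix $n$ and put
\[
F_i=\{x\in[0,1)^{Q_n}:\iota_j(x)\ge\theta n^2\text{ for all }j\ge i\}.
\]
For small $\sigma$, choose $j\ge i$ with $2^{-j-1}<\sigma^\alpha\le2^{-j}$. For fixed readings $y$, the patches for which $\mathcal A$ holds meet at most $6^{n^2}2^{j\eps n^2}$ cubes of side $2^{-j}$. Those patches that lie in $F_i$ therefore have total measure at most $C\sigma^{\alpha(\theta-\eps)n^2}$.

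Let $\phi_\sigma$ be the $N(0,\sigma^2)$ density. The conditional density of $y$ given $X$ is at most $\prod_k\sup_{0\le u\le1}\phi_\sigma(y_k-u)$. The integral of this bound over $y$ is at most $(1+1/\sigma)^{\rho n^2}$. Hence
\[
\PP(\mathcal A,\ X_{Q_n}\in F_i)\le C\sigma^{(\alpha(\theta-\eps)-\rho)n^2}\longrightarrow0 .
\]
Letting $i\to\infty$ gives $\limsup_{\sigma\to0}\PP(\mathcal A)\le\PP(D(X_{Q_n})\le\theta n^2)$. This tends to zero with $n$, by Lemma~\ref{lem:dim}(c). \hfill$\square$

\subsection*{Proof of Theorem~\ref{thm:examples}}

In (a), a vertical shift permutes the variables $U$, and the columns are independent and identically distributed. So the field is stationary and ergodic. A patch of width $a$ and height $b$ has a density on a subspace of dimension $a\min(b,L)$, and $\iota_j$ converges to that number. In (b), a patch lies in the coordinate subspace of its nonzero pixels, and $\iota_j$ converges to their number. Both fields are thus smooth, and Lemma~\ref{lem:dim}(c) gives the values of $d$. The field in (b) is diffuse because its pixels are independent.

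We use a form of the van Trees inequality. Let $U\in\R^k$ have independent entries with the stated density, and let $A$ be a matrix of rank at most $m$. Then every bounded measurable estimator $\varphi$ satisfies
\begin{equation}\label{eq:vt}
\E\|U-\varphi(AU)\|_2^2\ge(k-m)/40 .
\end{equation}
To see this, let $\Pi$ be the orthogonal projection onto $\ker A$. Let $\psi$ be minus the gradient of the natural logarithm of the density, evaluated at $U$. The density is $C^1$ and compactly supported, so integration by parts along $\ker A$ gives
\[
\E[(U-\varphi(AU))\cdot\Pi\psi]=\tr\Pi .
\]
The entries of $\psi$ are independent and centered, with variance $\int_0^1120(1-2u)^2\,\mathrm du=40$. Hence $\E\|\Pi\psi\|_2^2=40\tr\Pi$. Cauchy--Schwarz and $\tr\Pi\ge k-m$ give \eqref{eq:vt}.

By \eqref{eq:poly}, it suffices to bound the average error $e'$ of polynomial estimators, one for each $p\in Q_L$, repeated with period $L$. Let $n$ be a multiple of $L$.

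In (a), consider the $nL$ independent pixels in $[0,n)\times[0,L)$. The LR image is constant along columns, so their estimators use at most $n/L+O(1)$ distinct readings. Condition on all other columns. The readings become affine in these $nL$ pixels, and \eqref{eq:vt} gives
\[
40\,nL\,e'\ge nL-n/L-O(1).
\]

In (b), the estimators for $Q_n$ use at most $n^2/L^2+O(n)$ readings. Condition on all $S_p$ and on the pixels outside $Q_n$. Apply \eqref{eq:vt} to the nonzero pixels of $Q_n$ and take expectations. This gives
\[
40\,n^2e'\ge\lambda n^2-n^2/L^2-O(n).
\]
Letting $n\to\infty$ proves both lower bounds.

Finally, let $h$ be the block average in (b). Exchanging two pixels $p,p'$ of one block preserves both $Y_h$ and the law of $X$. So $\E[X_p\mid Y_h]=\E[X_{p'}\mid Y_h]$. Since $\PP(X_p\ne X_{p'})>0$, we have $e(h)>0$. \hfill$\square$

\begin{thebibliography}{99}

\bibitem{sreehari} S. Sreehari, S. V. Venkatakrishnan, K. L. Bouman, J. P. Simmons, L. F. Drummy, and C. A. Bouman, ``Multi-resolution data fusion for super-resolution electron microscopy,'' in \emph{Proc. CVPR Workshops}, 2017.

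\bibitem{reid} E. J. Reid, L. F. Drummy, C. A. Bouman, and G. T. Buzzard, ``Multi-resolution data fusion for super resolution imaging,'' arXiv:2105.06533, 2021.

\bibitem{wv10} Y. Wu and S. Verd\'u, ``R\'enyi information dimension: Fundamental limits of almost lossless analog compression,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, 2010.

\bibitem{jp} S. Jalali and H. V. Poor, ``Universal compressed sensing for almost lossless recovery,'' \emph{IEEE Trans. Inf. Theory}, vol. 63, 2017.

\bibitem{baker} S. Baker and T. Kanade, ``Limits on super-resolution and how to break them,'' \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, vol. 24, 2002.

\bibitem{fu} D. Fu, G. Litterio, P. Felzenszwalb, and R. Zia, ``Multiscale super resolution without image priors,'' arXiv:2604.21810, 2026.

\bibitem{fri} M. Vetterli, P. Marziliano, and T. Blu, ``Sampling signals with finite rate of innovation,'' \emph{IEEE Trans. Signal Process.}, vol. 50, 2002.

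\bibitem{cfg} E. J. Cand\`es and C. Fernandez-Granda, ``Towards a mathematical theory of super-resolution,'' \emph{Comm. Pure Appl. Math.}, vol. 67, 2014.

\bibitem{wv11} Y. Wu and S. Verd\'u, ``MMSE dimension,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, 2011.

\bibitem{wv12} Y. Wu and S. Verd\'u, ``Optimal phase transitions in compressed sensing,'' \emph{IEEE Trans. Inf. Theory}, vol. 58, 2012.

\bibitem{gs} Y. Gutman and A. \'Spiewak, ``Optimal compressed sensing for mixing stochastic processes,'' arXiv:2507.23175, 2025.

\bibitem{rezagah} F. E. Rezagah, S. Jalali, E. Erkip, and H. V. Poor, ``Compression-based compressed sensing,'' \emph{IEEE Trans. Inf. Theory}, vol. 63, 2017.

\bibitem{djm} D. L. Donoho, A. Javanmard, and A. Montanari, ``Information-theoretically optimal compressed sensing via spatial coupling and approximate message passing,'' \emph{IEEE Trans. Inf. Theory}, vol. 59, 2013.

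\bibitem{yuan} S. Yuan, L. Yao, Y. Li, H. Zhang, J. Wang, W. Tong, and Z. Ma, ``Achieving the fundamental limit of lossless analog compression via polarization,'' arXiv:2312.06200, 2023.

\bibitem{tropp} J. A. Tropp, M. B. Wakin, M. F. Duarte, D. Baron, and R. G. Baraniuk, ``Random filters for compressive sampling and reconstruction,'' in \emph{Proc. ICASSP}, 2006.

\bibitem{romberg} J. Romberg, ``Compressive sensing by random convolution,'' \emph{SIAM J. Imaging Sci.}, vol. 2, 2009.

\bibitem{kmr} F. Krahmer, S. Mendelson, and H. Rauhut, ``Suprema of chaos processes and the restricted isometry property,'' \emph{Comm. Pure Appl. Math.}, vol. 67, 2014.

\bibitem{hk} B. R. Hunt and V. Y. Kaloshin, ``Regularity of embeddings of infinite-dimensional fractal sets into finite-dimensional spaces,'' \emph{Nonlinearity}, vol. 12, 1999.

\bibitem{alberti} G. Alberti, H. B\"olcskei, C. De Lellis, G. Koliander, and E. Riegler, ``Lossless analog compression,'' \emph{IEEE Trans. Inf. Theory}, vol. 65, 2019.

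\bibitem{bgs20} K. Bara\'nski, Y. Gutman, and A. \'Spiewak, ``A probabilistic Takens theorem,'' \emph{Nonlinearity}, vol. 33, 2020.

\bibitem{bgs23} K. Bara\'nski, Y. Gutman, and A. \'Spiewak, ``Regularity of almost-surely injective projections in Euclidean spaces,'' arXiv:2301.11918, 2023.

\bibitem{sf} N. Shulman and M. Feder, ``Improved error exponent for time-invariant and periodically time-variant convolutional codes,'' \emph{IEEE Trans. Inf. Theory}, vol. 46, 2000.

\bibitem{gk} B. C. Geiger and T. Koch, ``On the information dimension of stochastic processes,'' \emph{IEEE Trans. Inf. Theory}, vol. 65, 2019.

\bibitem{gsv} D. Guo, S. Shamai, and S. Verd\'u, ``Mutual information and minimum mean-square error in Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 51, 2005.

\bibitem{barron} A. R. Barron, ``Logically smooth density estimation,'' Ph.D. dissertation, Stanford University, 1985.

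\bibitem{lind} E. Lindenstrauss, ``Mean dimension, small entropy factors and an embedding theorem,'' \emph{Publ. Math. IH\'ES}, vol. 89, 1999.

\end{thebibliography}

\end{document}
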